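\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cd}{\overset{d}{\rightarrow}}
\newcommand{\cp}{\overset{p}{\rightarrow}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bN}{\mathbf N}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bG}{\mathbf G}
\newcommand{\bU}{\mathbf U}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{A Short Proof of Asymptotic Normality for a Two-Sample Test\\
of Sparse Multinomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the statistic of Plunkett and Park for comparing two multinomial
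distributions with many cells. Its asymptotic normality, under the null hypothesis
and local alternatives, was obtained from a conditional limit theorem for Poisson
variables and long moment calculations. We give a short proof from Taylor's formula
and Lyapunov's central limit theorem. Following Lindeberg, we replace the
observations one at a time by Gaussian vectors, but we give these vectors independent
coordinates instead of the multinomial covariance. No moment of the statistic has to
be computed. The proof covers the full theorem, and it also allows unbalanced samples
and sparser tables.
\end{abstract}

\section{Introduction}

Let $\bN_c=(N_{c1},\ldots,N_{ck})$, $c=1,2$, be independent multinomial vectors with
sample sizes $n_c$ and probability vectors $\bP_c=(p_{c1},\ldots,p_{ck})$. This paper
concerns the problem of testing
\begin{equation}\label{objective}
H_0:\bP_1=\bP_2\qquad\text{against}\qquad H_1:\bP_1\neq\bP_2
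\end{equation}
when $k$ is so large that most cells may be empty or nearly so.

Plunkett and Park (2017) based a test of (\ref{objective}) on an estimator $\cD$ of
the squared Euclidean distance between $\bP_1$ and $\bP_2$. Their main theorem says
that $\cD$ is asymptotically normal, and it determines the size and the local power of
the test. The difficulty is that $\cD$ is a sum over cells, and the cells are
dependent.

We prove the theorem by working with the observations, which are independent. The
statistic is an affine function of each observation, so the effect of exchanging one
observation for another random vector is a one-dimensional calculation. We exchange
each observation for a Gaussian vector with independent coordinates. This single
operation makes the data Gaussian and the cells independent. Up to two small terms,
what remains is a weighted sum of independent $\chi^2_1$ variables with exactly the
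variance in the theorem.

Section~\ref{existing} reviews earlier arguments and says what we take from them.
Section~\ref{statistic} states the theorem and its consequence for the test.
Section~\ref{normality} contains the whole proof of the theorem, and
Section~\ref{conclusion} concludes. The Appendix treats the variance estimator, which
is needed only for the corollary.

\section{Existing Methods for Proving Asymptotic Normality}\label{existing}

One classical method represents multinomial counts as independent Poisson counts
conditioned on their total; see Steck (1957) and Morris (1975). Plunkett and Park
(2017) follow it. They check Lyapunov's condition with Poisson moments of order eight,
establish joint normality of the statistic and the two totals, and apply Steck's
conditional limit theorem. That theorem requires equicontinuity of conditional
characteristic functions, whose verification takes several pages of mixed multinomial
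moments. Robins et al.\ (2016) instead use a coupling to pass from Poisson to
multinomial counts, for a quadratic form in one multinomial vector.

A second method uses the martingale central limit theorem, as Hall (1984) did for
degenerate $U$-statistics and Chen and Qin (2010) did for two-sample mean tests.
Kim (2020) applies it to one-sample multinomial statistics. Cai, Ke and Turner (2024)
use it to find the null limit of a $K$-sample statistic closely related to $\cD$.
This method requires one to isolate the degenerate part, compute its variance, show
that the conditional variances concentrate, and check a Lindeberg condition.

Our method is the replacement argument of Lindeberg (1922), extended to multilinear
and other functions by Rotar' (1979), Chatterjee (2006) and Mossel et al.\ (2010).
The closest work compares quadratic statistics of high dimensional vectors with their
Gaussian counterparts. Xu, Zhang and Wu (2014, 2019) do this for centered vectors with
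a common covariance, with an application to Pearson's statistic, and Huang et al.\
(2023) do it for one-sample $U$-statistics. Wang and Xu (2022) treat the statistic of
Chen and Qin. Their Assumption~2 bounds the kurtosis of every coordinate, and so
excludes indicators of rare cells.

Thus the idea of Gaussian replacement is not ours. These papers use Gaussian vectors
with the covariance of the data, and describe the limit through a spectrum. We use the
diagonal covariance suggested by the Poisson model, and we do not center the
observations. The cost is one rank-one term in Taylor's formula. In return, we need
no Hoeffding decomposition, no eigenvalues and no calculation of $\Var(\cD)$, and the
null and the alternatives are treated together.

\section{The Test Statistic and the Main Theorem}\label{statistic}

We write $\|\cdot\|$ for the Euclidean norm, $\bxi=\bP_1-\bP_2$ and $n=n_1+n_2$. All
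parameters may depend on $k$, and limits are taken as $k\to\infty$. The statistic is
\begin{equation}\label{eqn:D}
\cD=\sum_{i=1}^k f^*(N_{1i},N_{2i}),\qquad
f^*(x_1,x_2)=\Big(\frac{x_1}{n_1}-\frac{x_2}{n_2}\Big)^2
-\frac{x_1}{n_1^2}-\frac{x_2}{n_2^2},
\end{equation}
and its normalization is
\[
\sigma_k^2=2\sum_{i=1}^k v_i^2,\qquad v_i=\frac{p_{1i}}{n_1}+\frac{p_{2i}}{n_2}.
\]
All errors in the proof are controlled by one number $\delta_k$, defined by
\begin{equation}\label{eqn:delta}
\delta_k=\frac{\sqrt{\rho\,(\rho+\|\bxi\|^2)}}{\sigma_k},\qquad
\rho=\max\{n_1^{-2},\,n_2^{-2},\,v_1,\ldots,v_k\}.
\end{equation}
Apart from its last sentence, the following is Theorem~1 of Plunkett and Park (2017).

\begin{theorem}\label{thm:main}
Assume that
\begin{align*}
&\text{Condition 1:}\quad \min(n_1,n_2)\to\infty
 \text{ and } n_1/n \text{ has a limit in }(0,1),\\
&\text{Condition 2:}\quad \max_i p_{ci}^2/\|\bP_c\|^2\to0\text{ for }c=1,2,\\
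&\text{Condition 3:}\quad n\|\bP_1+\bP_2\|^2\geq\epsilon
 \text{ for some fixed }\epsilon>0,\\
&\text{Condition 4:}\quad n^2\|\bxi\|^4=O(\|\bP_1+\bP_2\|^2).
\end{align*}
Then
\begin{equation}\label{eqn:clt}
\frac{\cD-\|\bxi\|^2}{\sigma_k}\cd N(0,1).
\end{equation}
More precisely, Conditions 1--4 imply $\delta_k\to0$, and $\delta_k\to0$ alone
implies (\ref{eqn:clt}).
\end{theorem}
\begin{proof} See Section~\ref{normality}. \end{proof}

\begin{remark}\upshape
The condition $\delta_k\to0$ does not require $n_1$ and $n_2$ to be comparable, and it
admits sparser tables than Condition~3. If $n_1=n_2$ and $p_{ci}=1/k$, it holds exactly
when $k=o(n^2)$, whereas Condition~3 requires $k=O(n)$. The larger range is known for
the related statistics of Kim (2020) and Cai, Ke and Turner (2024). It cannot be
enlarged in this example: $n_1^2\cD$ is an integer, so (\ref{eqn:clt}) forces
$n_1^2\sigma_k=n_1\sqrt{8/k}\to\infty$.
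\end{remark}

To carry out the test, Plunkett and Park estimate $\sigma_k^2$ by
\[
\hat\sigma_k^2=\sum_{i=1}^k\left(\frac{2N_{1i}(N_{1i}-1)}{n_1^4}
+\frac{2N_{2i}(N_{2i}-1)}{n_2^4}+\frac{4N_{1i}N_{2i}}{n_1^2n_2^2}\right)
\]
and reject $H_0$ for large values of $T=\cD/\hat\sigma_k$. We set $T=0$ if
$\hat\sigma_k=0$. Their conclusions about $\hat\sigma_k$ and $T$ also hold under our
single condition.

\begin{lemma}\label{lem:ratio}
If $\delta_k\to0$, then $\hat\sigma_k^2/\sigma_k^2\cp1$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{corollary}
Let $\Phi$ be the standard normal distribution function. If $\delta_k\to0$, then for
every fixed $z$,
\[
P(T>z)-\Phi\big(\|\bxi\|^2/\sigma_k-z\big)\to0 .
\]
In particular, $T\cd N(0,1)$ under $H_0$.
\end{corollary}
\begin{proof}
On $\{\hat\sigma_k>0\}$, whose probability tends to one, $T>z$ is equivalent to
\[
\frac{\cD-\|\bxi\|^2}{\sigma_k}-z\Big(\frac{\hat\sigma_k}{\sigma_k}-1\Big)
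>z-\frac{\|\bxi\|^2}{\sigma_k}.
\]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:ratio}, the distribution function of the
left side converges to $\Phi$. The convergence is uniform because $\Phi$ is continuous.
\end{proof}

\section{Asymptotic Normality of the Statistic}\label{normality}

Index the observations by $a=1,\ldots,n$. Put $(w_a,\bQ_a)=(1/n_1,\bP_1)$ for
$a\leq n_1$ and $(w_a,\bQ_a)=(-1/n_2,\bP_2)$ for $a>n_1$, and write $q_{ai}$ for the
entries of $\bQ_a$. Then
\begin{equation}\label{eqn:basic}
\sum_a w_a\bQ_a=\bxi,\qquad \sum_a w_a^2q_{ai}=v_i,\qquad w_a^2\leq\rho,\qquad
\sum_a w_a^2\|\bQ_a\|^2=\sum_{c,i}p_{ci}\,\frac{p_{ci}}{n_c}\leq2\rho .
\end{equation}
Let $Z_a$ be the cell of observation $a$, so that the $Z_a$ are independent with laws
$\bQ_a$. Let $\bY_a=w_a\mathbf e_{Z_a}$, where $\mathbf e_i$ is the $i$th unit vector
of $\mathbb R^k$. Since $\sum_a\bY_a=\bN_1/n_1-\bN_2/n_2$ and
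$\sum_a\|\bY_a\|^2=1/n_1+1/n_2$, the left side of (\ref{eqn:clt}) is exactly
$S(\bY)=S(\bY_1,\ldots,\bY_n)$, where
\begin{equation}\label{eqn:S}
\sigma_k\,S(\by_1,\ldots,\by_n)
=\Big\|\sum_a\by_a\Big\|^2-\sum_a\|\by_a\|^2-\|\bxi\|^2
=\sum_{a\neq b}\by_a\cdot\by_b-\|\bxi\|^2 .
\end{equation}

Take Gaussian vectors
\[
\bG_a\sim N\big(w_a\bQ_a,\;w_a^2\diag(\bQ_a)\big),\qquad a=1,\ldots,n,
\]
independent of one another and of the data. We replace $\bY_a$ by $\bG_a$ for
$a=1,\ldots,n$ in turn. At step $a$, the sum of the other arguments of $S$ is
\[
\bU_a=(U_{a1},\ldots,U_{ak})=\sum_{b<a}\bG_b+\sum_{b>a}\bY_b .
\]
Lemma~\ref{lem:moments} gives the two bounds on $\bU_a$ that we need.
Lemma~\ref{lem:replace} compares $S(\bY)$ with $S(\bG)$, and Lemma~\ref{lem:gauss}
finds the limit of $S(\bG)$. The letter $C$ denotes absolute constants.

\begin{lemma}\label{lem:moments}
For all $a$ and $i$,
\[
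E(\bQ_a\cdot\bU_a)^2\leq3(\rho+\|\bxi\|^2)\|\bQ_a\|^2,\qquad
E|U_{ai}|^3\leq C\big(v_i\sqrt\rho+|\xi_i|^3\big).
\]
\end{lemma}
\begin{proof}
For fixed $\bx\in\mathbb R^k$, both $\bx\cdot\bY_b$ and $\bx\cdot\bG_b$ have mean
$w_b\,\bx\cdot\bQ_b$ and variance at most $w_b^2\sum_iq_{bi}x_i^2$. By
(\ref{eqn:basic}),
\[
E\bU_a=\bxi-w_a\bQ_a,\qquad \Var(\bx\cdot\bU_a)\leq\sum_iv_ix_i^2\leq\rho\|\bx\|^2 .
\]
Since $\|E\bU_a\|^2\leq2(\|\bxi\|^2+\rho)$, taking $\bx=\bQ_a$ gives the first bound.

Next, $U_{ai}-EU_{ai}$ is a sum of independent centered variables $\eta_b$ with total
variance at most $v_i$. Each $\eta_b$ is either Gaussian or bounded in absolute value
by $\sqrt\rho$. Hence
\[
E(U_{ai}-EU_{ai})^4=3\Big(\sum_bE\eta_b^2\Big)^2
+\sum_b\big\{E\eta_b^4-3(E\eta_b^2)^2\big\}\leq3v_i^2+\rho v_i\leq4\rho v_i ,
\]
and the Cauchy--Schwarz inequality gives $E|U_{ai}-EU_{ai}|^3\leq2v_i\sqrt\rho$.
Finally, $|EU_{ai}-\xi_i|=|w_a|q_{ai}$ is at most $\min(v_i,\sqrt\rho,1)$, so its cube
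is at most $v_i\sqrt\rho$. The second bound follows.
\end{proof}

\begin{lemma}\label{lem:replace}
If $h\in C^3(\mathbb R)$ is bounded and $|h''|,|h'''|\leq1$, then
\[
|Eh(S(\bY))-Eh(S(\bG))|\leq C(\delta_k+\delta_k^2+\delta_k^3).
\]
\end{lemma}
\begin{proof}
Fix $a$ and condition on all the $\bY_b$ and $\bG_b$ with $b\neq a$. By (\ref{eqn:S}),
\[
S(\bG_1,\ldots,\bG_{a-1},\by,\bY_{a+1},\ldots,\bY_n)=A+2\,\by\cdot\bU_a/\sigma_k ,
\]
where $A$ and $\bU_a$ are now constants. Put
\[
m_1=\bQ_a\cdot\bU_a,\qquad m_2=\sum_iq_{ai}U_{ai}^2,\qquad m_3=\sum_iq_{ai}|U_{ai}|^3 .
\]
The variable $\bY_a\cdot\bU_a/w_a$ equals $U_{ai}$ when $Z_a=i$. It therefore has mean
$m_1$, second moment $m_2$ and third absolute moment $m_3$. The variable
$\bG_a\cdot\bU_a/w_a$ is $N(m_1,m_2)$. It has the same mean, second moment $m_2+m_1^2$,
and third absolute moment at most $C(|m_1|^3+m_2^{3/2})\leq2Cm_3$, by Jensen's
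inequality.

Expand $h$ about $A$ to second order. The terms of order zero and one have the same
expectation for $\by=\bY_a$ and $\by=\bG_a$. So step $a$ changes the conditional
expectation of $h(S)$ by at most
\[
\frac{2w_a^2m_1^2}{\sigma_k^2}+\frac{C|w_a|^3m_3}{\sigma_k^3}.
\]
It remains to take expectations and sum over $a$. By Lemma~\ref{lem:moments} and
(\ref{eqn:basic}),
\[
\sum_aw_a^2\,E(\bQ_a\cdot\bU_a)^2\leq6\rho(\rho+\|\bxi\|^2)=6\delta_k^2\sigma_k^2
\]
and
\[
\sum_{a,i}|w_a|^3q_{ai}\,E|U_{ai}|^3
\leq C\sqrt\rho\sum_iv_i\big(v_i\sqrt\rho+|\xi_i|^3\big)
\leq C\big(\rho\sigma_k^2+\rho^{3/2}\|\bxi\|^3\big)
\leq C(\delta_k+\delta_k^3)\sigma_k^3 .
\]
The last step holds because $\rho$ and $\sqrt\rho\,\|\bxi\|$ are both at most
$\delta_k\sigma_k$.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $\delta_k\to0$, then $S(\bG)\cd N(0,1)$.
\end{lemma}
\begin{proof}
Cells with $v_i=0$ contribute nothing and may be deleted. By (\ref{eqn:basic}), the
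coordinates of $\sum_a\bG_a$ are $\xi_i+\sqrt{v_i}\,\zeta_i$ with independent standard
normal $\zeta_i$. Thus
\[
\sigma_kS(\bG)=\sum_iv_i(\zeta_i^2-1)+2\sum_i\xi_i\sqrt{v_i}\,\zeta_i
-\Big(\sum_a\|\bG_a\|^2-\sum_iv_i\Big).
\]
The first sum has variance $\sigma_k^2$, and
$\sum_iv_i^3/\sigma_k^3\leq\rho/\sigma_k\leq\delta_k$. After division by $\sigma_k$, it
converges to $N(0,1)$ by Lyapunov's theorem. The second term is centered, with variance
at most $4\rho\|\bxi\|^2$. By (\ref{eqn:basic}), the term in parentheses has mean
$\sum_aw_a^2\|\bQ_a\|^2\leq2\rho$ and variance
$\sum_{a,i}w_a^4(2q_{ai}^2+4q_{ai}^3)\leq12\rho^2$. Each of these two terms thus has
second moment at most $16\delta_k^2\sigma_k^2$, and so is $o_p(\sigma_k)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By Condition~1, $v_i$ is of exact order $(p_{1i}+p_{2i})/n$ uniformly in $i$, so
$\sigma_k$ is of exact order $\|\bP_1+\bP_2\|/n$. Since
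$\|\bP_c\|\leq\|\bP_1+\bP_2\|$, Condition~2 gives $\max_iv_i=o(\sigma_k)$. Condition~3
gives $n\|\bP_1+\bP_2\|\geq\sqrt{\epsilon n}\to\infty$, hence $n_c^{-2}=o(\sigma_k)$.
So $\rho=o(\sigma_k)$. Condition~4 says that $\|\bxi\|^2=O(\sigma_k)$, and therefore
$\delta_k\to0$.

Now assume only that $\delta_k\to0$. Apply Lemma~\ref{lem:replace} to constant
multiples of $\cos tx$ and $\sin tx$. It shows that the characteristic functions of
$S(\bY)$ and $S(\bG)$ differ by $o(1)$ at each $t$. By Lemma~\ref{lem:gauss},
$S(\bY)\cd N(0,1)$, which is (\ref{eqn:clt}).
\end{proof}

\section{Concluding Remarks}\label{conclusion}

We have proved the theorem of Plunkett and Park with one replacement argument and one
Gaussian calculation. The dependence among the cells, which accounts for the longest
part of the original proof, enters only through the term $m_1^2$ in
Lemma~\ref{lem:replace}. Its total effect is $O(\delta_k^2)$. The proof also shows what
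the four conditions are for. They make the variance $v_i$ of each cell and the squared
weight $w_a^2$ of each observation negligible relative to $\sigma_k$, and they keep the
signal $\|\bxi\|^2$ from exceeding the order of $\sigma_k$.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:ratio}}

We use the notation of Section~\ref{normality}. If $I_{ab}$ is the indicator of
$\{Z_a=Z_b\}$, then $\hat\sigma_k^2=4\sum_{a<b}w_a^2w_b^2I_{ab}$. Since
$EI_{ab}=\bQ_a\cdot\bQ_b$, (\ref{eqn:basic}) gives
\[
0\leq\sigma_k^2-E\hat\sigma_k^2=2\sum_aw_a^4\|\bQ_a\|^2\leq4\rho^2 .
\]
Indicators of disjoint pairs are independent. Bounding every other covariance by the
expectation of the product, we obtain
\begin{align*}
\frac{\Var(\hat\sigma_k^2)}{16}
&\leq\sum_{a<b}w_a^4w_b^4\sum_iq_{ai}q_{bi}
+\sum_{a,b,b'\text{ distinct}}w_a^4w_b^2w_{b'}^2\sum_iq_{ai}q_{bi}q_{b'i}\\
&\leq\rho^2\sum_iv_i^2+\rho\sum_iv_i^3\leq\rho^2\sigma_k^2 .
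\end{align*}
Hence $E(\hat\sigma_k^2/\sigma_k^2-1)^2\leq16(\delta_k^2+\delta_k^4)\to0$. \qed

\end{document}
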